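# Learning the Optimal Composite Mediator Without a Model: Minimax Rates and Efficient Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite mediator condenses a large panel of intermediate variables into one score linking an exposure to an outcome. We ask which score has the largest indirect effect when it may be any measurable function of the panel and no structural model is assumed. The problem is equivalent to a known planar transport problem, and its solution is a scalar function of two regression functions. We show that this score can be learned by one convex program. Under boundedness and a density condition, the regret is at most of the order of the squared uniform regression error plus $(\log n/n)^{2/3}$, whatever the number of mediators. For regressions of smoothness $s\ge1$ in $p$ dimensions, the minimax regret is $n^{-2s/(2s+p)}+n^{-2/3}$ up to logarithms. The second term remains even when both regressions are known. The same fit gives a root-$n$, semiparametrically efficient estimator of the maximal indirect effect, as precise as if the optimal score were known. The regret bound and the inference extend to continuous exposures.

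## 1 Introduction

Omics and imaging studies often measure thousands of candidate mediators $X$ between an exposure $A$ and an outcome $Y$. Investigators usually want one score that responds to the exposure and also carries that response to the outcome. Proteomic measures of biological age are a leading example.

He (2026) proposed choosing the score by maximising its indirect effect. For linear scores in a linear structural equation model, the optimum bisects two path vectors. That paper leaves open how to remove the linear model, and how to give an interval for the maximised effect that is free of selection bias. We solve the first problem, and we solve the second for the resulting nonparametric optimum.

**The mediation objective.** Let $A$ be binary; continuous exposures are treated in Section 6. A *composite* is any $M=f(X,\xi)$, where $f$ is measurable, possibly vector-valued, and $\xi$ is an independent uniform variable. Its indirect effect is given by the mediation formula, and our target is the largest such effect:

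$$
h(M)=\int E[Y\mid A=1,M=m]\,\{dP(m\mid A=1)-dP(m\mid A=0)\},\qquad h^*=\sup_M h(M). \tag{1}
$$

The *regret* of $M$ is $h^*-h(M)$. Replacing $Y$ by $-Y$ gives the most suppressive composite, so we treat only the maximum.

The objective is neither concave nor continuous in $f$. An arbitrarily small change in a score can encode the whole panel and so change $h$ by a fixed amount. An accurate estimate of the optimal score therefore need not have small regret.

### Related Work

**Causal mediation analysis.** Natural effects and the formula (1) go back to Robins and Greenland (1992), Pearl (2001) and Imai et al. (2010). Tchetgen Tchetgen and Shpitser (2012) give the efficiency theory for a fixed mediator. The error from coarsening a mediator or an adjustment set is known to be a covariance (Chernozhukov et al., 2022; Ou and Nabi, 2026). Our identity (3) is a version of this fact.

**Composite mediator methods.** Chén et al. (2018) and He (2026) construct linear scores, and Nath et al. (2023) fit a neural network score within a linear mediation model. Bo et al. (2026) and Zhao et al. (2026) obtain inference for the joint effect of the panel under a latent factor or single-index model. None of these optimises (1).

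**Information disclosure and transport.** Maximising a product of two conditional means is the disclosure problem of Rayo and Segal (2010), and it also arises in the trading model of Rochet and Vila (1994). Kramkov and Xu (2022) solve it for a known law by duality with monotone curves. Our population solution is their theorem in new coordinates. Work on learning to persuade, such as Zu et al. (2021), concerns online models with finitely many states. We know of no earlier minimax rate or efficiency theory for the present problem.

**Inference for optimised values.** Our treatment of regression error parallels the margin arguments of Audibert and Tsybakov (2007) and Luedtke and van der Laan (2016). There the optimal rule is a pointwise function of a regression. Here it also depends on the whole law of the panel, which produces a second term in the minimax rate.

**Our contributions.** *(i) A minimax-optimal algorithm.* Any two regression estimates, followed by a convex program in about $n^{1/3}$ variables, give a scalar score that competes with every measurable composite (Theorem 1). Its regret matches a lower bound up to logarithms (Theorem 2).

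*(ii) Efficient inference.* The supremum $h^*$ is pathwise differentiable, and a cross-fitted difference of means estimates it efficiently (Theorem 3). No smoothness of the optimal score is assumed.

*(iii) Continuous exposures.* A one-dimensional search extends the regret bound and the inference to a partially linear form of He's objective (Theorem 4).

## 2 Problem Setup

The panel $X$ takes values in any standard Borel space. Let $P_a$ be the law of $(X,Y)$ given $A=a$. We write $E$ for expectation under $P_1$ and $E_0$ for expectation under $P_0$. Let $r$ be the density of the unexposed law of $X$ with respect to the exposed law. The two *path functions*, and their rotated coordinates, are

$$
\alpha=1-r(X),\qquad \beta=E[Y\mid X],\qquad Z=(u,v)=\Big(\frac{\beta+\alpha}{2},\frac{\beta-\alpha}{2}\Big). \tag{2}
$$

Unless stated otherwise, we assume the following.

- **A1** *(Sampling)* There are $3n$ independent observations from each arm, with $n\ge2$, divided into three folds of size $n$.
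- **A2** *(Boundedness and overlap)* $|Y|\le B$ and $r\le B$ for some $B\ge1$. Hence $Z\in Q=[-B,B]^2$.
- **A3** *(Distinct paths)* Under $P_1$, $Z$ has a Lebesgue density bounded by $\Lambda$.

For linear path functions and a panel with a bounded density on a bounded set, A3 holds whenever the path vectors are not collinear. The symbol $\lesssim$ hides constants depending only on $B$ and $\Lambda$, and on $s,p$ or $\lambda$ where these appear.

A bar denotes conditional expectation given $M$ under $P_1$. Since $E[Y\mid M]=\bar\beta$ and $E_0\bar\beta=E[r\bar\beta]$,

$$
h(M)=E[\bar\alpha\bar\beta]=E[\bar u^2-\bar v^2]. \tag{3}
$$

If $M$ satisfies sequential ignorability, $h(M)$ is its natural indirect effect. This cannot be expected of all composites at once, so we record a second interpretation. Suppose that exposure is randomised and that $\beta(x)$ is the mean outcome of the exposed when the panel is set to $x$. Draw $M$ from its unexposed law, and then draw the panel from its exposed law given $M$. This intervention lowers the mean outcome of the exposed by $h(M)$. Among interventions that restore $M$ to its unexposed law, it is closest to the exposed law in Kullback–Leibler divergence.

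## 3 The Optimal Composite

### 3.1 Geometric Reduction

One might try to apply the bisector formula in function space. It gives only an upper bound.

**Proposition 1 (Limits of the bisector).** *Assume only that $\alpha$ and $\beta$ are square integrable.*

*(i) Every composite satisfies $h(M)\le\frac12\{\operatorname{cov}(\alpha,\beta)+\operatorname{sd}(\alpha)\operatorname{sd}(\beta)\}$.*

*(ii) Let $X\mid A=a\sim N((a-1)Dw_1,I_p)$ and $\beta=w_2^\top X$, where $D>0$, $p\ge2$, and the unit vectors $w_1,w_2$ meet at angle $\varphi$. The best linear composite has effect $D(1+\cos\varphi)/2$, and the bound in (i) equals $\{D\cos\varphi+(e^{D^2}-1)^{1/2}\}/2$. In contrast, $h^*\le D$, and $h^*/D\to1$ as $D\to\infty$ for every $\varphi$.*

Thus, even in a Gaussian linear model with orthogonal paths, linear scores can miss half of the attainable effect, while the function-space bisector value can overstate it without bound.

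By (3), a good composite reveals $u$ and conceals $v$. To describe the best compromise, put

$$
\ell(z;m,c)=2um-m^2-2vc+c^2=u^2-v^2-\{(u-m)^2-(v-c)^2\},\qquad z=(u,v). \tag{4}
$$

This is affine in $z$ and convex in $c$. If $m$ and $c$ are bounded functions of $M$, conditioning on $M$ gives

$$
E\,\ell(Z;m,c)=h(M)-E(\bar u-m)^2+E(\bar v-c)^2. \tag{5}
$$

Let $\mathcal G$ be the set of 1-Lipschitz maps of $[-B,B]$ into itself. For $g\in\mathcal G$, define $\phi_g(z)=\max_{|m|\le B}\ell(z;m,g(m))$. This is a rotated form of the convex function of Fitzpatrick (1988).

**Proposition 2 (Optimal composite).**

*(i) Under A2, the supremum $h^*$ is attained, and $h^*=\min_{g\in\mathcal G}E\phi_g(Z)$.*

*(ii) Assume also A3, and let $g^*$ be a minimiser. Then*

$$
M^*=\operatorname*{arg\,min}_{|m|\le B}\big\{(u-m)^2-(v-g^*(m))^2\big\} \tag{6}
$$

*is almost surely unique and optimal. With $N^*=g^*(M^*)$, it satisfies $E[Z\mid M^*]=(M^*,N^*)$.*

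*(iii) Under A2 and A3, every composite satisfies $E|\bar u-M^*|\le4B\sqrt{\Lambda\{h^*-h(M)\}}$.*

Parts (i) and (ii) are essentially due to Kramkov and Xu (2022). Part (iii) is the quantitative stability needed for inference. All proofs are in the Supplementary Material. The optimal composite is a deterministic scalar, obtained by projecting $Z$ onto a curve. When the curve is flat, it is the bisector coordinate $u$.

### 3.2 Convex Implementation

Set $K=\lceil(n/\log n)^{1/3}\rceil$ and $\eta=n^{-2}$. Let $m_1,\dots,m_K$ be the midpoints of $K$ equal subintervals of $[-B,B]$. For $c\in\mathbb R^K$, we use the soft maximum (Nesterov, 2005) and its weights:

$$
\Phi_c(z)=\eta\log\sum_{k=1}^K e^{\ell(z;m_k,c_k)/\eta},\qquad \pi_k(z;c)=e^{\{\ell(z;m_k,c_k)-\Phi_c(z)\}/\eta}.
$$

1. On the first fold, fit $\hat\alpha$ and $\hat\beta$ by any method and clip them to $[-B,B]$. Form $\hat Z=(\hat u,\hat v)$ as in (2).
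2. On the exposed observations of the second fold, compute $\hat c=\arg\min_c P_n\Phi_c(\hat Z)$, where $P_n$ is the sample mean.
3. For a new individual, set $(\hat M,\hat N)=(m_k,\hat c_k)$ with probability $\pi_k(\hat Z;\hat c)$.

The objective in Step 2 is smooth, strictly convex and coercive. Its first-order conditions are

$$
P_n\big[\pi_k(\hat Z;\hat c)(\hat v-\hat c_k)\big]=0,\qquad k=1,\dots,K, \tag{7}
$$

so $\hat c\in[-B,B]^K$. The proofs need only a point of this cube at which the gradient has $\ell_1$-norm at most $1/n$. Gradient descent finds one in polynomial time. The randomisation in Step 3 only resolves near-ties. If $\hat Z$ has a bounded density, taking the most likely level instead changes $h$ by $O(1/n)$.

## 4 Minimax Regret

Put $\varepsilon=\max(|\hat\alpha-\alpha|,|\hat\beta-\beta|)$. With the first fold held fixed, define

$$
\delta^2=\inf_{t\ge0}\{t^2+E(\varepsilon-t)_+\},\qquad \rho_n=\delta^2+(\log n/n)^{2/3}.
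$$

Then $\delta\le\|\varepsilon\|_\infty$, and $\delta^2\le2\|\varepsilon\|_q^{2q/(q+1)}$ for every $q\ge1$.

**Theorem 1 (Regret against all composites).** *Under A1–A3, conditionally on the first fold and with probability at least $1-1/n$,*

$$
h^*-h(\hat M)\lesssim\rho_n,\qquad E|\hat M-M^*|+E|\hat N-N^*|\lesssim\sqrt{\rho_n}.
$$

*Without A3, the first bound holds with $E\varepsilon$ in place of $\delta^2$.*

The proof uses the fitted $\Phi_{\hat c}$ as a certificate. Whatever $\hat c$ is, $E\Phi_{\hat c}(Z)$ bounds the effect of every composite, up to $B^2/K^2$. By (5), the fitted score falls short of this bound by a *squared* error in estimating $K$ conditional means, together with a second-order regression error. Balancing $K^{-2}$ against $K\log n/n$ gives the rate.

For $s\ge1$ and $p\ge2$, let $\mathcal P_s$ consist of the laws with the following properties:

- $X\in[-1,1]^p$, and its exposed density is within a factor 2 of the uniform density.
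- $|Y|\le1$, $|\alpha|\le1/2$, and A3 holds with $\Lambda=24$.
- For both $\alpha$ and $\beta$, the derivatives of order at most $k=\lceil s\rceil-1$ are bounded by 1, and those of order $k$ are $(s-k)$-Hölder with constant 1.

**Theorem 2 (Minimax rate).** *Let $\mathbb E$ average over the sample. For all large $n$,*

$$
n^{-\frac{2s}{2s+p}}+n^{-\frac23}\ \lesssim\ \inf_{\tilde M}\sup_{\mathcal P_s}\mathbb E\{h^*-h(\tilde M)\}\ \lesssim\ n^{-\frac{2s}{2s+p}}\log n+\Big(\frac{\log n}{n}\Big)^{\frac23}.
$$

*The infimum is over all ways of constructing a composite from the sample. The upper bound is attained by Steps 1–3 with local polynomial regressions. The lower bound $n^{-2/3}$ holds even when $\alpha$ and $\beta$ are known linear functions.*

The rate has an elbow at $s=p$. Below it, learning the best composite is as hard as squared-error regression. Above it, the obstacle is the unknown distribution of the panel. A finely resolved score leaks information about $v$ through features of that distribution that the sample cannot detect, while a coarse score loses information about $u$.

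## 5 Efficient Inference for the Maximal Indirect Effect

For a pair $(M,N)$, put $S=M+N$ and $T=M-N$, and define

$$
W=S+A\,T\,(Y-S).
$$

Since $\ell(Z;M,N)=\alpha S+\beta T-ST$, we have

$$
E\,\ell(Z;M,N)=EW-E_0W. \tag{8}
$$

Write $\hat W$ and $W^*$ for the versions built from $(\hat M,\hat N)$ and $(M^*,N^*)$. Evaluate $\hat W$ on the third fold, and rotate the folds cyclically so that every observation receives a value. Let $\hat h$ be the difference between the two arm means of $\hat W$, and let $\hat\sigma^2$ be the sum of the two sample variances.

**Theorem 3 (Efficiency).** *Consider any sequence of laws satisfying A1–A3 with fixed $B$ and $\Lambda$, along which $\delta=o_P(n^{-1/4})$ in each rotation. Let $\bar W_a^*$ be the sample mean of $W^*$ in arm $a$. Then*

$$
\hat h=\bar W_1^*-\bar W_0^*+o_P(n^{-1/2}),\qquad \sqrt{3n}\,(\hat h-h^*)/\hat\sigma\ \to\ N(0,1)\ \text{ in law}.
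$$

*At every law satisfying A2 and A3, $h^*$ is pathwise differentiable in the nonparametric two-sample model. Its canonical gradient is $W^*-EW^*$ in the exposed arm and $-(W^*-E_0W^*)$ in the unexposed arm. Hence $\hat h$ is semiparametrically efficient.*

The interval $\hat h\pm1.96\,\hat\sigma/\sqrt{3n}$ therefore has asymptotic coverage 95%, uniformly over $\mathcal P_s$ when $s>p/2$.

At the optimum, $S^*=E[Y\mid M^*]$ and $T^*=E[\alpha\mid M^*]$. The gradient is thus the one found by Tchetgen Tchetgen and Shpitser (2012) for the *fixed* mediator $M^*$. Searching over all composites has no first-order cost.

## 6 Continuous Exposures and Baseline Covariates

### 6.1 Continuous Exposures

In this subsection $A$ is real-valued, there are $3n$ independent copies of $(A,X,Y)$, and expectations refer to the whole population. Let $\gamma(M)$ be the coefficient of $A$ in the best mean-square approximation of $Y$ by $\gamma A$ plus an arbitrary function of $M$. With $\tau=\operatorname{cov}(A,Y)/\operatorname{var}(A)$, define

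$$
\gamma(M)=\frac{E[(A-\bar A)(Y-\bar Y)]}{E(A-\bar A)^2},\qquad h(M)=\tau-\gamma(M),\qquad \gamma^*=\inf_M\gamma(M).
$$

Restricting both the score and the adjustment to be linear gives the objective of He (2026). That linear problem is also related to the extreme bounds of Leamer (1978).

Put $\alpha=E[A\mid X]$ and $\mu=E[Y\mid X]$. Assume that $|A|,|Y|\le1$, that $E\operatorname{var}(A\mid X)\ge\lambda>0$, and that $(\alpha,\mu)$ has a density bounded by $\Lambda$. Take $B=1+\lambda^{-1/2}$.

We remove the ratio by the device of Dinkelbach (1967). On half of the first fold, fit $\hat\alpha$ and $\hat\mu$ with values in $[-1,1]$, and compute $\delta$ from their errors. Let $\hat Z_t$ be the rotation (2) of $(\hat\alpha,\hat\mu-t\hat\alpha)$. On the other half, choose $\hat t\in[-\lambda^{-1/2},\lambda^{-1/2}]$ to minimise $|\hat F(t)|$, where

$$
\hat F(t)=\min_cP_n\Phi_c(\hat Z_t)-P_n[A(Y-tA)].
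$$

Run Steps 2 and 3 with $\hat\beta=\hat\mu-\hat t\hat\alpha$. After cross-fitting, set

$$
\hat\gamma=\frac{\sum_i(A_i-\hat T_i)(Y_i-\hat S_i)}{\sum_i(A_i-\hat T_i)A_i}.
$$

This is the partially linear score of Chernozhukov et al. (2018), evaluated at the learned composite.

**Theorem 4 (Continuous exposure).** *Under these assumptions:*

*(i) The composite $M^*$ of Proposition 2 for the pair $(\alpha,\mu-\gamma^*\alpha)$ attains $h^*=\tau-\gamma^*$.*

*(ii) With probability at least $1-2/n$, $h^*-h(\hat M)\lesssim\rho_n$.*

*(iii) If $\delta=o_P(n^{-1/4})$ in each rotation, $\hat\gamma$ is asymptotically linear with influence function*

$$
\frac{(A-T^*)(Y-\gamma^*A-S^*)}{E(A-T^*)^2},
$$

*which is the canonical gradient of $\gamma^*$. With $\hat\tau$ the least squares slope, $\hat\tau-\hat\gamma$ is therefore efficient for $h^*$.*

### 6.2 Baseline Covariates

Return to binary exposure, and let $V$ be a baseline covariate. Allow composites to depend on $(X,V)$, and define $h$ by averaging the conditional version of (1) over $V$. Expectations now draw $V$ from its marginal law and $X$ from the exposed arm given $V$.

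Let $\nu_V$ be the conditional law of $\hat Z$, and let $\tilde\nu_V$ be any estimate of it supported on $Q$. Run Step 2 at each value of $V$, with $\tilde\nu_V$ in place of $P_n$ and with any $K$ and $\eta>0$.

**Proposition 3 (Covariate adjustment).** *Suppose A2 and A3 hold conditionally on $V$, and let $\mathsf H$ denote Hellinger distance. Then, up to a constant,*

$$
\delta^2+E\,\mathsf H^2(\tilde\nu_V,\nu_V)+K^{-2}+\eta\log K
$$

*bounds both the regret of $\hat M$ and the distance between $h^*$ and the covariate-adjusted mean contrast of $\hat W$.*

Up to this error, estimating $h^*$ becomes an ordinary average treatment effect problem with outcome $\hat W$.

## 7 Conclusion

The composite with the largest indirect effect can be learned without a structural model. Two regressions and one convex program give a scalar score whose regret is minimax up to logarithms. They also give an efficient confidence interval for the largest effect that any composite can have.

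**Limitations.** Assumption A3 excludes discrete panels and the global null, so Theorem 3 is not a test of no mediation. If only $L^2$ regression errors are controlled, our sufficient rate for inference is $o_P(n^{-3/8})$, which we do not claim is sharp. As in the linear theory, $h^*$ can exceed the joint indirect effect of the panel, and it should not be read as a proportion mediated. Our results are theoretical, and we report no simulations.

**Future directions.** It remains to close the logarithmic gap in Theorem 2 and to find the least smoothness that permits root-$n$ inference. Another question is how to learn a single score that must be shared across covariate strata.

## Supplementary Material

Sections S1 and S3, and the proof of Proposition 2, use only (3) and (5). They apply to any law of $X$ and any functions $\alpha,\beta$ bounded by $B$, with $h$ defined by (3).

### S1 A lemma on convex functions

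Let $\phi$ be convex on $\mathbb R^2$ with all subgradients in $[-2B,2B]^2$. This covers $\phi_g$, and $\Phi_c$ for $c\in[-B,B]^K$. With $e_1,e_2$ the coordinate vectors, put

$$
\Delta_t\phi(z)=\sum_{i=1}^2\{\phi(z+te_i)+\phi(z-te_i)-2\phi(z)\}.
$$

Integrated bounds of the following kind also appear in Carlier et al. (2025).

**Lemma S1.**

*(a) Under A3, $E\Delta_t\phi(Z)\le16B^2\Lambda t^2$.*

*(b) If the affine function $l$ supports $\phi$ at $z$ and $|z'-z|_1\le t$, then $0\le(\phi-l)(z')\le\Delta_t\phi(z)$.*

*(c) For differentiable $\phi$, let $\mathcal D=\phi(Z)-\phi(\hat Z)-\nabla\phi(\hat Z)^\top(Z-\hat Z)$. Then $E\mathcal D+E\varepsilon^2\lesssim E\varepsilon$. Under A3, also $E\mathcal D+E\varepsilon^2\lesssim\delta^2$.*

*Proof.* (a) On a line, the integral of the second difference of a convex function is $t^2$ times the total increase of its slope. This is at most $4Bt^2$. Integrate over the other coordinate in $[-B,B]$, sum over the two directions, and multiply by $\Lambda$.

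(b) The function $\phi-l$ is convex and nonnegative. Its values at the four points $z\pm te_i$ sum to $\Delta_t\phi(z)$, and $z'$ lies in their convex hull.

(c) Put $w=\hat Z-Z$, so that $|w|_1=\varepsilon\le2B$. The gradient bound gives $\mathcal D\le4B\varepsilon$, which proves the first claim. Convexity gives $\nabla\phi(\hat Z)^\top w\le\phi(Z+2w)-\phi(Z+w)$. With $l$ supporting $\phi$ at $Z$, it follows that

$$
\mathcal D\le\phi(Z)-2\phi(Z+w)+\phi(Z+2w)\le(\phi-l)(Z+2w).
$$

By (b), $\mathcal D\le\Delta_{4t}\phi(Z)$ when $\varepsilon\le2t$. Otherwise $\mathcal D\le8B(\varepsilon-t)_+$. Also $\varepsilon^2\le4t^2+4B(\varepsilon-t)_+$. Apply (a) and minimise over $t$. ∎

### S2 Proofs of Propositions 1 and 2

**Proposition 1.** (i) The claim is immediate if either variance is zero. Otherwise, since $E\alpha=0$, we may centre $\beta$. We may also multiply $\alpha$ and divide $\beta$ by a common factor so that their variances agree. Then $h(M)\le E\bar u^2\le Eu^2$, which is the stated bound.

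(ii) For a unit vector $w$, $h(w^\top X)=D(w^\top w_1)(w^\top w_2)$. This is largest at the bisector. Direct calculation gives $\operatorname{cov}(\alpha,\beta)=D\cos\varphi$ and $\operatorname{var}(\alpha)=e^{D^2}-1$. For any composite, the entropy inequality and Jensen's inequality give

$$
D\,h(M)=E[-D\beta\,\bar r]\le E[\bar r\log\bar r]+\log Ee^{-D\beta}\le E[r\log r]+D^2/2=D^2.
$$

For the limit, fix $0<x<1/2$. Let $G_1=\{w_1^\top X\le-(1-x)D\}$, $G_2=\{\beta\le-(1-2x)D\}$ and $G=G_1\cup G_2$. Then

$$
h(1_G)=\{P_0(G)-P_1(G)\}\{E[\beta\mid G^c]-E[\beta\mid G]\}.
$$

As $D\to\infty$, the first factor tends to 1 and $E[\beta\mid G^c]\to0$. Gaussian tail bounds give $E[(1+|\beta|)1_{G_1}]=o(P_1(G_2))$. Hence $E[\beta\mid G]\le-(1-2x-o(1))D$. Let $x\to0$. ∎

**Proposition 2.** For any $g\in\mathcal G$ and any composite, (5) gives

$$
E\phi_g(Z)-h(M)=E\big[\phi_g(Z)-\ell(Z;\bar u,g(\bar u))\big]+E(\bar v-g(\bar u))^2. \tag{9}
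$$

Both terms are nonnegative, so $E\phi_g(Z)\ge h^*$.

For the converse we use Kramkov and Xu (2022, Theorems 2.2 and 3.2 in arXiv:1906.03309). For every square-integrable planar vector $\zeta$, there are a joint law of $(\zeta,\omega)$ with $E[\zeta\mid\omega]=\omega$ and a maximal monotone set $G\subset\mathbb R^2$ such that

$$
E[\omega_1\omega_2]=E\sup_{w\in G}(\zeta_1w_2+\zeta_2w_1-w_1w_2).
$$

Take $\zeta=(\alpha,\beta)$, and draw $M=\omega$ from its conditional law given $\zeta$. The left side is then $h(M)$. By Minty (1962), $G=\{(m-g(m),m+g(m)):m\in\mathbb R\}$ for a 1-Lipschitz function $g$. The right side is therefore $E\sup_m\ell(Z;m,g(m))$. Restricting $m$ to $[-B,B]$ and clipping $g$ to $[-B,B]$ cannot increase this, by (4). This proves (i).

Now write $\phi=\phi_{g^*}$, and let $M^*$ be any measurable choice of minimiser in (6). For a composite $M$, let $x=\phi(Z)-\ell(Z;\bar u,g^*(\bar u))$, and let $\iota=\pm1$ be the sign of $\bar u-M^*$. For $t>0$,

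$$
\phi(Z+\iota te_1)\ge\phi(Z)-x+2\iota t\bar u,\qquad \phi(Z-\iota te_1)\ge\phi(Z)-2\iota tM^*.
$$

Adding gives $2t|\bar u-M^*|\le x+\Delta_t\phi(Z)$. By (9) and Lemma S1(a),

$$
2tE|\bar u-M^*|\le h^*-h(M)+16B^2\Lambda t^2.
$$

Optimising over $t$ proves (iii).

Take $M$ optimal. Then (iii) gives $\bar u=M^*$, and (9) gives $\bar v=N^*$. The first equality holds for both the smallest and the largest minimiser in (6), so these agree almost surely. The tower property gives $E[Z\mid M^*]=(M^*,N^*)$, and hence $h(M^*)=h(M)=h^*$. ∎

### S3 Proof of Theorem 1

Fix $\hat Z$ and $c\in[-B,B]^K$. Let $(M,N)=(m_k,c_k)$ with probability $\pi_k(\hat Z;c)$. Define

$$
L=E\ell(Z;M,N),\qquad \Gamma(c)=E\big(E[\hat v\mid M]-N\big)^2,
$$

and let $\mathcal D$ be as in Lemma S1 with $\phi=\Phi_c$.

**Lemma S2 (Certificate).** *Each of $h^*-h(M)$, $|L-h^*|$, $E(\bar u-M)^2$ and $E(\bar v-N)^2$ is at most*

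$$
B^2/K^2+\eta\log K+E\mathcal D+2E\varepsilon^2+2\Gamma(c).
$$

*Proof.* For $z\in Q$, choose $m_k$ nearest to $u$. By (4),

$$
\Phi_c(z)\ge\ell(z;m_k,c_k)\ge u^2-v^2-B^2/K^2.
$$

Apply Jensen's inequality conditionally on an arbitrary composite and use (3). This gives

$$
E\Phi_c(Z)\ge h^*-B^2/K^2. \tag{10}
$$

Write $\ell_k(z)=\ell(z;m_k,c_k)$. We have $\sum_k\pi_k\nabla\ell_k=\nabla\Phi_c$. Also $\sum_k\pi_k\ell_k\ge\Phi_c-\eta\log K$, since the entropy of $\pi$ is at most $\log K$. As each $\ell_k$ is affine,

$$
\sum_k\pi_k(\hat Z;c)\,\ell_k(Z)\ge\Phi_c(Z)-\mathcal D-\eta\log K.
$$

Thus $h^*-L\le B^2/K^2+\eta\log K+E\mathcal D$. Next, $E(\bar v-N)^2\le2\Gamma(c)+2E\varepsilon^2$, and (5) gives

$$
\{h^*-h(M)\}+E(\bar u-M)^2=h^*-L+E(\bar v-N)^2.
$$

Both terms on the left are nonnegative, and all four claims follow. ∎

**Lemma S3 (Calibration).** *With probability at least $1-1/n$, $\Gamma(\hat c)\lesssim K\log n/n$.*

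*Proof.* For $c\in[-B,B]^K$ and $w\in[-2B,2B]^K$, put

$$
f_{c,w}=\sum_k\pi_k(\hat Z;c)\,w_k(\hat v-c_k),\qquad \|w\|_c^2=\sum_kw_k^2\,E\pi_k(\hat Z;c).
$$

Then $|f_{c,w}|\le4B^2$, and Jensen's inequality gives $Ef_{c,w}^2\le4B^2\|w\|_c^2$. Differentiating the weights shows that

$$
\sum_k|\pi_k(\hat Z;c)-\pi_k(\hat Z;c')|\le8Bn^2\|c-c'\|_\infty .
$$

Hence $f_{c,w}$ and $\|w\|_c^2$ are $O(n^2)$-Lipschitz in $(c,w)$ for the maximum norm.

A net of mesh $n^{-3}$ has $\exp\{O(K\log n)\}$ points. Apply Bernstein's inequality on the net and extend by the Lipschitz bound. With $x=K\log n/n$ and probability at least $1-1/n$,

$$
|P_nf_{c,w}-Ef_{c,w}|\lesssim\|w\|_c\sqrt x+x\qquad\text{for all }c,w.
$$

Choose $c=\hat c$ and $w_k=E[\hat v\mid M=m_k]-\hat c_k$. Then $Ef_{c,w}=\|w\|_c^2=\Gamma(\hat c)$. Also $P_nf_{c,w}=0$ by (7), or $|P_nf_{c,w}|\le B/n$ for the approximate solution allowed in Section 3.2. Therefore $\Gamma(\hat c)\lesssim\sqrt{\Gamma(\hat c)x}+x$, which gives the claim. ∎

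By Lemmas S1–S3 and the choice of $K$, the four quantities in Lemma S2 are $\lesssim\rho_n$. Without A3, replace $\delta^2$ by $E\varepsilon$. This proves both regret bounds, and also

$$
|E\ell(Z;\hat M,\hat N)-h^*|\lesssim\rho_n. \tag{11}
$$

With bars conditioning on $\hat M$, we have

$$
|\hat M-M^*|\le|\hat M-\bar u|+|\bar u-M^*|,\qquad |\hat N-N^*|\le|\hat N-\bar v|+|\bar v-g^*(\bar u)|+|\bar u-M^*|.
$$

Each term has expectation $\lesssim\sqrt{\rho_n}$, by Lemma S2, (9) and Proposition 2(iii). ∎

For the remark on derandomisation, suppose $\hat Z$ has a bounded density. For $j\ne k$, the slope of $\ell_j-\ell_k$ in $u$ is at least $4B/K$ in absolute value. So $\hat M$ differs from its most likely level with probability at most

$$
\sum_{j\ne k}Ee^{-|\ell_j(\hat Z)-\ell_k(\hat Z)|/\eta}=O(K^3\eta)=O(1/n).
$$

Now $h(M)=\sum_kE[\alpha1_{M=m_k}]E[\beta1_{M=m_k}]/P_1(M=m_k)$. Each summand is Lipschitz in its three arguments on their feasible cone, so $h$ changes by $O(1/n)$.

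### S4 Proof of Theorem 2

**Upper bound.** We use Audibert and Tsybakov (2007, Theorem 3.2). Suppose a binary regression function is $s$-Hölder and the design density is bounded above and below on a cube. Then at almost every point, their local polynomial estimator has error exceeding $t$ with probability at most $C_1\exp(-C_2n^{2s/(2s+p)}t^2)$.

To estimate $\beta$, replace $Y$ by a Bernoulli variable with mean $(1+Y)/2$. To estimate $\alpha$, draw $n$ observations from the first fold, choosing the arm by a fair coin. The regression of the arm label is $1/(1+r)$, which is $s$-Hölder and lies in $[2/5,2/3]$. Clip its estimate to that interval and invert.

Taking $t$ to be a large multiple of $n^{-s/(2s+p)}\sqrt{\log n}$ gives $\mathbb E\delta^2\lesssim n^{-2s/(2s+p)}\log n$. Theorem 1 applies, and its exceptional event contributes $O(1/n)$.

**Common part of the lower bounds.** By (3), $h(M)=Eu^2-\mathcal L(M)$, where

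$$
\mathcal L(M)=E(u-\bar u)^2+E\bar v^2.
$$

The regret is therefore $\mathcal L(M)-\inf\mathcal L$.

In the base law, $X$ is uniform in the exposed arm and $Z=(x_1,x_2)/8$. Throughout, $Y\in\{-1,1\}$ has conditional mean $\beta$ in the exposed arm, $Y=0$ in the unexposed arm, and $r=1-\alpha$. In the rest of S4, bars, norms of random variables and $E$ refer to the uniform law, unless $E$ carries a subscript.

We follow Assouad's method. Each construction is indexed by independent fair bits $\sigma_j\in\{0,1\}$. Bit $j$ affects the densities only on a cell of its own, so the bits remain independent given the sample. Let $\nu_j$ be the posterior standard deviation of $\sigma_j$.

In each construction, changing one bit changes the law of the sample by $O(\kappa^2)$ in Kullback–Leibler divergence. Fix $\kappa>0$ small enough that the total variation distance is at most $1/2$. Since $\nu_j$ is at least the smaller posterior probability, $\mathbb E\nu_j\ge1/4$.

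Given the sample, fix the chosen composite $M$, and let $\mathcal R$ be the posterior mean of $\mathcal L_\sigma(M)$.

**The term $n^{-2/3}$.** Let $J=\lceil n^{1/3}\rceil$ and $a=\kappa/J$. Divide $[-1,1]$ into $J$ equal intervals $I_j$, and put $\psi_j(x_1)=\sin\{\pi J(x_1+1)\}1_{I_j}(x_1)$. Keep $\alpha$ and $\beta$ fixed, and multiply the density of $X$ in both arms by

$$
w_\sigma=1+a\operatorname{sgn}(x_2)\sum_j\sigma_j\psi_j(x_1)\in[1/2,3/2].
$$

We have $Ew_\sigma=1$ and $E[\alpha w_\sigma]=0$, so these are laws in $\mathcal P_s$. The divergence between neighbours is $O(na^2/J)=O(\kappa^2)$.

An oracle can use $M_\sigma=-1+\int_{-1}^{x_1}w_\sigma(t,x_2)\,dt$. Under the perturbed law, $M_\sigma$ is independent of $x_2$, which has mean zero. Also $|M_\sigma-x_1|\le2a/J$. Hence $\inf\mathcal L_\sigma\le a^2/J^2$.

For the chosen composite, $E_\sigma[v\mid M]=\overline{vw_\sigma}/\bar w_\sigma$. The bounds on $w_\sigma$ then give

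$$
\mathcal L_\sigma(M)\ge\tfrac12\|u-\bar u\|_2^2+\tfrac23\|\overline{vw_\sigma}\|_2^2.
$$

Let $F(x_1)=(\nu_j\psi_j(x_1))_{j\le J}$, and write $|F|$ for its Euclidean norm. A posterior second moment is at least the posterior variance, so

$$
\mathcal R\ge\tfrac12\|u-\bar u\|_2^2+\tfrac23a^2\big\|\overline{|v|F}\big\|_2^2.
$$

The map $F$ is $\pi J$-Lipschitz, so $|v|\,|F(x_1)-F(\bar x_1)|\le\pi J|u-\bar u|$. Replacing $F(x_1)$ by $F(\bar x_1)$ and then replacing it back gives

$$
\overline{|v|\,|F|}\le\big|\overline{|v|F}\big|+2\pi J\,\overline{|u-\bar u|}.
$$

Multiply by $a=\kappa/J$ and take expectations to obtain $aE[|v||F|]\lesssim\sqrt{\mathcal R}$. The left side equals $a(8\pi J)^{-1}\sum_j\nu_j$. Averaging over the sample and using Jensen's inequality gives $\mathbb E\mathcal R\gtrsim a^2$. After subtracting the oracle's $a^2/J^2$, the Bayes regret is $\gtrsim n^{-2/3}$.

**The term $n^{-2s/(2s+p)}$.** Put $b=n^{-1/(2s+p)}$, $\theta=\kappa b^{s-1}$ and $a=\theta b$. Place $J\gtrsim b^{-p}$ disjoint balls of radius $b$, with centres $x^j$, in the part of the cube where $x_2\ge1/2$. Let $\chi:\mathbb R^p\to[0,1]$ be smooth and radial, supported in the open unit ball, and equal to 1 on the ball of radius $1/2$.

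Let $\Theta_j$ rotate $x$ about $x^j$, in the first two coordinates, by the angle $\theta\chi((x-x^j)/b)$. It rotates each sphere about $x^j$ rigidly, so it preserves Lebesgue measure. Let $\Theta_\sigma$ apply those $\Theta_j$ with $\sigma_j=1$. Keep $X$ uniform in the exposed arm, and set $Z_\sigma=Z\circ\Theta_\sigma$.

Then $Z_\sigma$ has the same law as $Z$. Thus $E\alpha_\sigma=0$ and A3 holds, and the composite $u_\sigma$ has $\mathcal L_\sigma=0$. The $k$th derivatives of $\Theta_\sigma-\mathrm{id}$ are $O(\kappa b^{s-k})$, so the laws belong to $\mathcal P_s$ for small $\kappa$. The divergence between neighbours is $O(na^2b^p)=O(\kappa^2)$.

Write $u_\sigma=u+\sum_j\sigma_j\psi_j$, where now $\psi_j=u\circ\Theta_j-u$. We have $|\psi_j|\le a$ and $|v_\sigma-v|\le a$. On the inner half of ball $j$, $\psi_j$ is linear in $x-x^j$ with gradient of length $\frac14\sin(\theta/2)$. Hence $E|\psi_j|\gtrsim ab^p$.

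With $F=(\nu_j\psi_j)_{j\le J}$, posterior independence and the triangle inequality give

$$
\|F-\bar F\|_2\le\sqrt{\mathcal R},\qquad \|\bar v\|_2\le\sqrt{\mathcal R}+a.
$$

Moreover $|F|\le a$, and $v\ge1/16$ wherever $F\ne0$. Therefore

$$
\tfrac1{16}E|F|\le E[|F|v]=E[(|F|-|\bar F|)v]+E[|\bar F|\bar v]\le(\tfrac18+a)\sqrt{\mathcal R}+a^2.
$$

The sample average of $E|F|=\sum_j\nu_jE|\psi_j|$ is $\gtrsim a$. For large $n$, it follows that $\mathbb E\mathcal R\gtrsim a^2=\kappa^2n^{-2s/(2s+p)}$. ∎

### S5 Proof of Theorem 3

**Expansion.** By (8) and (11), the conditional bias of each fold is $O_P(\rho_n)=o_P(n^{-1/2})$. The variable $W$ is a bounded Lipschitz function of $(M,N)$. Theorem 1 and $r\le B$ therefore give

$$
E(\hat W-W^*)^2+E_0(\hat W-W^*)^2=o_P(1).
$$

By Chebyshev's inequality, conditionally on the training folds, replacing $\hat W$ by $W^*$ in the centred sample means costs $o_P(n^{-1/2})$. Since $h^*=EW^*-E_0W^*$, the expansion follows. The same bound shows that $\hat\sigma^2-\sigma^2=o_P(1)$, where $\sigma^2$ is the sum of the variances of $W^*$ in the two arms.

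**Normality.** The summands are bounded, so it suffices to bound $\sigma$ away from zero. By A3, every unit projection of $Z$ has a bounded density. Hence $\Sigma=\operatorname{cov}(Z)$ has least eigenvalue $\gtrsim1$. For a small constant $x>0$, define a binary composite by

$$
P(M=1\mid X)=\tfrac12+x\,e_1^\top\Sigma^{-1}(Z-EZ).
$$

Then $\bar Z=EZ\pm2xe_1$ with equal probabilities. Since $Eu=Ev$, we get $h^*\ge4x^2$. Finally $ET^*=0$, $|T^*|\le B$ and $E[W^*\mid M^*]=S^*$, so

$$
h^*=\operatorname{cov}(S^*,T^*)\le B\operatorname{sd}(S^*)\le B\sigma.
$$

**Efficiency.** The next lemma holds for general bounded $\alpha,\beta$ satisfying A3.

**Lemma S4.** *Let $t\le1/2$. Perturb the law of $X$ by a density $w$ with $|w-1|\le t$, and perturb $Z$ to $Z'$ with $|Z'-Z|_1\le t$. Denote the resulting expectation and functional (3) by $E'$ and $h'$. Then*

$$
\Big|\sup_Mh'(M)-E'\ell(Z';M^*,N^*)\Big|\lesssim t^2.
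$$

*Proof.* For any $M$, apply (5) with $m$ the point of $[-B,B]$ nearest to $E'[u'\mid M]$ and with $c=g^*(m)$. This gives $h'(M)\le E'\phi_{g^*}(Z')+t^2$. The affine function $\ell(\cdot\,;M^*,N^*)$ supports $\phi_{g^*}$ at $Z$. By Lemma S1(a,b),

$$
E'\phi_{g^*}(Z')-E'\ell(Z';M^*,N^*)\lesssim t^2.
$$

Conversely, $E[v\mid M^*]=N^*$ implies $|E'[v'\mid M^*]-N^*|\le(1+4B)t$. By (5), $h'(M^*)\ge E'\ell(Z';M^*,N^*)-(1+4B)^2t^2$. ∎

Consider submodels $dP_{a,t}=(1+tb_a)\,dP_a$ with bounded mean-zero scores $b_a$. Both path functions change uniformly by $O(t)$. Lemma S4 and (8) give

$$
h_t^*=h^*+t\{E[W^*b_1]-E_0[W^*b_0]\}+O(t^2).
$$

Such scores are dense in the nonparametric tangent space, which identifies the canonical gradient. ∎

### S6 Proofs of Theorem 4 and Proposition 3

**Theorem 4.** Let $H_t(M)$ be the functional (3) for the pair $(\alpha,\mu-t\alpha)$, with supremum $H_t^*$ and rotated coordinates $Z_t$. For $|t|\le\lambda^{-1/2}$, we have $Z_t\in Q$, and its density is at most $2\Lambda$. Put $d(M)=E(A-\bar A)^2\in[\lambda,1]$. Cauchy–Schwarz gives $|\gamma(M)|\le\lambda^{-1/2}$, and expanding the definitions gives

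$$
H_t(M)-E[A(Y-tA)]=d(M)\{t-\gamma(M)\}. \tag{12}
$$

Hence $F(t)=H_t^*-E[A(Y-tA)]$ satisfies $F(\gamma^*)=0$ and $|F(t)|\ge\lambda|t-\gamma^*|$. At $t=\gamma^*$, (12) gives

$$
0\le\gamma(M)-\gamma^*\le\lambda^{-1}\{H_{\gamma^*}^*-H_{\gamma^*}(M)\}. \tag{13}
$$

Part (i) now follows from Proposition 2.

For (ii), restrict $c$ to $[-B,B]^K$, which contains the empirical minimiser. Use (10) in one direction, and use $c_k=g^*(m_k)$ for the pair indexed by $t$ in the other. This gives

$$
\big|\min_cE\Phi_c(Z_t)-H_t^*\big|\le B^2/K^2+\eta\log K.
$$

Replacing $Z_t$ by $\hat Z_t$ costs $\lesssim E\varepsilon\le\delta+\delta^2\lesssim\delta$. The function $\Phi_c(\hat Z_t)-A(Y-tA)$ is bounded and Lipschitz in $(c,t)$, with constants free of $n$. Hoeffding's inequality on a net of mesh $1/n$ thus gives, with probability at least $1-1/n$,

$$
\sup_t|\hat F(t)-F(t)|\lesssim\delta+\sqrt{K\log n/n}+K^{-2}\lesssim\sqrt{\rho_n}.
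$$

Since $|\hat F(\hat t)|\le|\hat F(\gamma^*)|$, it follows that $|\hat t-\gamma^*|\lesssim\sqrt{\rho_n}$.

As an estimate of $(\alpha,\mu-\gamma^*\alpha)$, the pair $(\hat\alpha,\hat\beta)$ has pointwise error at most $B\varepsilon+|\hat t-\gamma^*|$. Its squared error index is therefore at most $2B^2\delta^2+2|\hat t-\gamma^*|^2\lesssim\rho_n$. Theorem 1 and (13) prove (ii).

For (iii), $F(\gamma^*)=0$ and (11) give

$$
E[(A-\hat T)(Y-\gamma^*A-\hat S)]=H_{\gamma^*}^*-E\ell(Z_{\gamma^*};\hat M,\hat N)=o_P(n^{-1/2}).
$$

By Theorem 1, $(\hat S,\hat T)\to(S^*,T^*)$ in mean square. The denominator of $\hat\gamma$, divided by $3n$, therefore converges to $E[(A-T^*)A]=d(M^*)\ge\lambda$. The Chebyshev argument of S5 gives the stated expansion.

Finally, along a submodel $dP_x=(1+xb)\,dP$ with bounded score $b$, Lemma S4 gives

$$
F_x(t)=-E_x[(A-T^*)(Y-tA-S^*)]+O\{x^2+(t-\gamma^*)^2\}.
$$

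In particular $F_x(\gamma^*)=O(x)$, so the root of $F_x$ satisfies $\gamma_x^*-\gamma^*=O(x)$. Substituting $t=\gamma_x^*$ yields

$$
\gamma_x^*-\gamma^*=x\,E[b(A-T^*)(Y-\gamma^*A-S^*)]/d(M^*)+O(x^2).
$$

This identifies the gradient. The least squares slope is efficient for $\tau$ in the nonparametric model, which completes the proof. ∎

**Proposition 3.** Fix $V$, and take $f=f_{\hat c,w}$ as at the end of the proof of Lemma S3. Then $\int f\,d\tilde\nu_V=0$, $\int f\,d\nu_V=\Gamma$ and $\int f^2d\nu_V\le4B^2\Gamma$. With $\mathsf H^2=\int(\sqrt{d\nu_V}-\sqrt{d\tilde\nu_V})^2$, Cauchy–Schwarz gives

$$
\Gamma\le\mathsf H\big(2\|f\|_{L^2(\nu_V)}+\|f\|_\infty\mathsf H\big)\le4B\mathsf H\sqrt\Gamma+4B^2\mathsf H^2.
$$

Thus $\Gamma\lesssim\mathsf H^2$. Apply Lemmas S1 and S2 conditionally on $V$, using the same threshold $t$ in every stratum. Average over $V$ and minimise over $t$. The value $h^*$ lies between $h(\hat M)$ and the average of the conditional optima. Both claims follow, the second by (8). ∎
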